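\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\sgn}{sgn}

\title{Finite Free Multiplicative Convolution by Double Counting:\\
Cumulants, Moments and Genus Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For monic polynomials $p,q$ of degree $d$, Arizmendi, Garza-Vargas and Perales found formulas for the finite free cumulants and the moments of $p\boxtimes_d q$, and expanded them by genus. We derive both formulas at once from the definitions, by counting colorings in two ways. The proof needs no M\"obius inversion, no Laguerre polynomials and no earlier result on finite free cumulants. The genus expansion then requires only Euler's formula.

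We also shorten the proofs of two applications for compactly supported limits: the convergence of $\boxtimes_d$ to $\boxtimes$ when one factor has real roots and the other non-negative roots, and the formula for the $1/d$ correction when the finite free cumulants equal the limiting free cumulants.
\end{abstract}

\section{Introduction}

Free probability describes the spectra of sums and products of large randomly rotated matrices. In fixed dimension, Marcus, Spielman and Srivastava \cite{MSS22} showed that the expected characteristic polynomials of such sums and products are given by two classical convolutions of polynomials. The study of these operations is now called \emph{finite free probability} \cite{Mar21}.

On the combinatorial side, Arizmendi and Perales \cite{AP18} introduced cumulants that linearize the additive convolution. Arizmendi, Garza-Vargas and Perales \cite{AGVP23} then determined how these cumulants behave under the multiplicative one. Our aim is a simpler proof of their result. The statements follow, and the notation is collected in Section \ref{sec:prelim}.
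\bigskip

\noindent\textbf{Combinatorial formulas.} Write a monic complex polynomial of degree $d$ as $p(x)=\sum_{n=0}^d(-1)^na_n^px^{d-n}$, and put $\tilde a_n^p:=a_n^p/\binom dn$. The \emph{finite free multiplicative convolution} of two such polynomials is defined by
\begin{equation}\label{eq:conv}
a_n^{p\boxtimes_d q}:=\tilde a_n^p\,a_n^q,\qquad n=0,\dots,d.
\end{equation}

\begin{theorem}[Primary formulas, {\cite[Theorem 1.1]{AGVP23}}]\label{thm:main}
For monic complex polynomials $p,q$ of degree $d$ and $1\le n\le d$,
\begin{align*}
\kappa_n^d(p\boxtimes_d q)&=\frac{(-1)^{n-1}}{d^{n+1}(n-1)!}\sum_{\substack{\sigma,\tau\in P(n)\\ \sigma\vee\tau=1_n}}d^{\#\sigma+\#\tau}\mu(0_n,\sigma)\mu(0_n,\tau)\,\kappa^d_\sigma(p)\,\kappa^d_\tau(q),\\
m_n(p\boxtimes_d q)&=\frac{(-1)^{n-1}}{d^{n+1}(n-1)!}\sum_{\substack{\sigma,\tau\in P(n)\\ \sigma\vee\tau=1_n}}d^{\#\sigma+\#\tau}\mu(0_n,\sigma)\mu(0_n,\tau)\,\kappa^d_\sigma(p)\,m_\tau(q).
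\end{align*}
\end{theorem}

The companion result \cite[Theorem 4.3]{AGVP23} expresses the coefficient of $d^{-k}$ in these sums through non-crossing permutations on surfaces of genus $g$ with $k+1-2g$ boundary circles. It is stated and proved in full as Theorem \ref{thm:genus}.

The first formula has two proofs in \cite{AGVP23}, one by M\"obius inversion and one in the M\"obius algebra of the partition lattice. The former was extended to several factors in \cite[Proposition 2.13]{AFU23}. These are the only proofs we know, and all of them import from \cite{AP18} the expression of the coefficients in terms of the cumulants. The second formula is obtained in \cite{AGVP23} by a further argument, which convolves with a Laguerre polynomial and uses the inverted Newton identities.

The proof below rests on one observation: a single sum over permutations turns the cumulants into $\tilde a_n^p$ and the moments into $n!\,d^{-n}a_n^p$. Since \eqref{eq:conv} is insensitive to the normalization of the coefficients of $q$ and $p\boxtimes_d q$, the two formulas are the same identity. One double count proves that identity. A special case of the same count gives the inversion that was previously imported, so the proof of Theorem \ref{thm:main} cites nothing.

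\begin{remark}[Origin of the ideas]
Coloring with $N$ colors and extracting the term linear in $N$ is an old device. It is the replica trick of statistical physics, and it is also a standard way to compute the M\"obius function of the partition lattice \cite[Section 3.10]{Sta12}. The identity it gives here is an instance of the exponential formula. Up to scaling, it is the formula of Leonov and Shiryaev \cite{LS59} for the classical cumulants of a product of two independent variables; see \cite{BBM99} for a related diagrammatic expansion. Finite free cumulants are treated as rescaled classical cumulants in \cite{AP18,Sin26}. Both identities in Lemma \ref{lem:cycle} are known \cite{AP18}, and the grouping by cycle type in Section \ref{sec:genus} is a condensed form of the argument in \cite{AGVP23}. What is offered here is the shorter route.
\end{remark}

\noindent\textbf{Asymptotic root distributions.} We also reprove the two main applications. They play no role in the proofs of Theorems \ref{thm:main} and \ref{thm:genus}.

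\begin{theorem}[Weak convergence, {\cite[Theorem 1.4]{AGVP23}}]\label{thm:weak}
For each $d$, let $p_d$ and $q_d$ be monic of degree $d$, the first with real roots and the second with non-negative roots. Suppose that their root distributions tend weakly to compactly supported probability measures $\mu$ and $\nu$. Then the root distribution of $p_d\boxtimes_d q_d$ tends weakly to $\mu\boxtimes\nu$.
\end{theorem}

We keep the plan of \cite{AGVP23}, moments followed by truncation, but replace the theory of common interlacings by a direct count of roots. Fujie \cite{Fuj25} has since removed the compactness assumption, which we do not attempt here.

\begin{theorem}[Infinitesimal distributions, {\cite[Theorem 1.6]{AGVP23}}]\label{thm:inf}
Let $\mu$ be a compactly supported probability measure on $\mathbb R$, and let $G(x)=\sum_{n\ge0}m_n(\mu)x^{-n-1}$. For each $d$, let $p_d$ be monic of degree $d$ with $\kappa_n^d(p_d)=\kappa_n(\mu)$ for $n\le d$. Then the limits $m_n':=\lim_{d\to\infty}d\,(m_n(p_d)-m_n(\mu))$ exist and, as formal series in $1/x$,
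\[
G_{inf}(x):=\sum_{n\ge1}m_n'x^{-n-1}=\frac{G''(x)}{2G'(x)}-\frac{G'(x)}{G(x)}.
\]
\end{theorem}

The original proof relies on a functional relation from second order freeness. Ours expands a differential equation satisfied by $p_d$.

Section \ref{sec:prelim} fixes the definitions. Section \ref{sec:mult} contains the whole proof of Theorem \ref{thm:main}, and Section \ref{sec:genus} gives the genus expansion. The two applications are proved in Section \ref{sec:asymp}.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Partitions and permutations.} Let $P(n)$, $NC(n)$ and $S_n$ denote the partitions, the non-crossing partitions and the permutations of $[n]=\{1,\dots,n\}$. The symbol $\#$ counts blocks or cycles, and $f(\alpha)\in P(n)$ is the partition into the cycles of $\alpha\in S_n$. For a sequence $u=(u_j)_{j\ge1}$ we write $u_\pi:=\prod_{V\in\pi}u_{|V|}$ and $u_\alpha:=u_{f(\alpha)}$.

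The M\"obius function enters only as an abbreviation:
\begin{equation}\label{eq:mob}
\mu(0_n,\sigma)=(-1)^{n-\#\sigma}\prod_{V\in\sigma}(|V|-1)!=\sum_{\alpha:\,f(\alpha)=\sigma}\sgn(\alpha).
\end{equation}
The second equality holds because a block $V$ has $(|V|-1)!$ cyclic orders.

A pair $(\alpha,\beta)\in S_n\times S_n$ is \emph{transitive} if the group it generates has a single orbit on $[n]$. The orbits are the blocks of $f(\alpha)\vee f(\beta)$, the finest partition coarser than both $f(\alpha)$ and $f(\beta)$. So transitivity means that $f(\alpha)\vee f(\beta)$ is the one-block partition $1_n$.
\bigskip

\noindent\textbf{Moments and finite free cumulants.} Let $p$ be monic with roots $\lambda_1,\dots,\lambda_d$. Its \emph{root distribution} is $\frac1d\sum_i\delta_{\lambda_i}$, and its \emph{moments} are $m_n(p):=\frac1d\sum_i\lambda_i^n$. The coefficient $a_n^p$ is the $n$-th elementary symmetric function of the roots, so we set $a_n^p=0$ for $n>d$.

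Throughout, $t:=-1/d$. For a sequence $b$, put
\begin{equation}\label{eq:K}
K_n(b):=\frac{t^{1-n}}{(n-1)!}\sum_{\pi\in P(n)}(-1)^{\#\pi-1}(\#\pi-1)!\;b_\pi .
\end{equation}
The \emph{finite free cumulants} of $p$ are $\kappa_n^d(p):=K_n(\tilde a^p)$ for $1\le n\le d$. This is the definition used in \cite{AGVP23}, written with normalized coefficients.

\section{Finite free multiplicative convolution}\label{sec:mult}

For sequences $u$ and $v$, define sequences $Z(u)$ and $u\star v$ by
\[
Z_n(u):=\sum_{\alpha\in S_n}t^{\,n-\#\alpha}u_\alpha,
\qquad
(u\star v)_n:=\frac1{(n-1)!}\sum_{\substack{(\alpha,\beta)\in S_n\times S_n\\ \text{transitive}}}t^{\,n+1-\#\alpha-\#\beta}u_\alpha v_\beta .
\]
The $n$-th terms of $K(b)$, $Z(u)$ and $u\star v$ involve only the first $n$ terms of their arguments, so everything below applies to finite sequences too. Since $t^{\,n-\#\alpha}=\sgn(\alpha)\,d^{\#\alpha-n}$, equation \eqref{eq:mob} gives
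\begin{equation}\label{eq:partitions}
(u\star v)_n=\frac{(-1)^{n-1}}{d^{n+1}(n-1)!}\sum_{\substack{\sigma,\tau\in P(n)\\ \sigma\vee\tau=1_n}}d^{\#\sigma+\#\tau}\mu(0_n,\sigma)\mu(0_n,\tau)\,u_\sigma v_\tau ,
\end{equation}
which is the expression in Theorem \ref{thm:main}.

\begin{lemma}[Counting colorings]\label{lem:color}
If $b_j=Z_j(u)Z_j(v)$ for all $j\le n$, then $K_n(b)=(u\star v)_n$. Moreover, the maps $K$ and $Z$ are inverse to each other.
\end{lemma}

\begin{proof}
Fix $N\ge1$. Consider the triples $(\alpha,\beta,c)$ in which $\alpha,\beta\in S_n$ both preserve the coloring $c:[n]\to[N]$, and give each the weight $t^{\,2n-\#\alpha-\#\beta}u_\alpha v_\beta$.

If $c$ is chosen first, then $\alpha$ and $\beta$ permute each color class arbitrarily. Their total weight is therefore $b_\pi$, where $\pi$ is the partition into non-empty color classes. If $(\alpha,\beta)$ is chosen first, then $c$ is a choice of one color for each of its $o(\alpha,\beta)$ orbits. Hence
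\[
\sum_{\pi\in P(n)}N(N-1)\cdots(N-\#\pi+1)\,b_\pi
=\sum_{\alpha,\beta\in S_n}N^{o(\alpha,\beta)}\,t^{\,2n-\#\alpha-\#\beta}u_\alpha v_\beta .
\]
Both sides are polynomials in $N$. Their coefficients of $N^1$, multiplied by $t^{1-n}/(n-1)!$, are $K_n(b)$ and $(u\star v)_n$.

Now take $v=(1,0,0,\dots)$, so that only $\beta=\mathrm{id}$ contributes. Then $Z_j(v)=1$ for all $j$. Also $u\star v=u$, because $(\alpha,\mathrm{id})$ is transitive exactly for the $(n-1)!$ cycles $\alpha$ of length $n$. Thus $K\circ Z$ is the identity. Finally, $K$ is injective, since $K_n(b)$ is a non-zero multiple of $b_n$ plus a polynomial in $b_1,\dots,b_{n-1}$. So $Z\circ K$ is the identity as well.
\end{proof}

\begin{lemma}[Cycle sums]\label{lem:cycle}
If $p$ is monic of degree $d$, then
\[
Z_n(\kappa^d(p))=\tilde a_n^p\quad(1\le n\le d)
\qquad\text{and}\qquad
Z_n(m(p))=\frac{n!}{d^n}\,a_n^p\quad(n\ge1).
\]
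\end{lemma}

\begin{proof}
The first identity is $Z(K(\tilde a^p))=\tilde a^p$. For the second, expanding the power sums gives
\[
d^nZ_n(m(p))=\sum_{\alpha\in S_n}\sgn(\alpha)\,d^{\#\alpha}m_\alpha(p)
=\sum_{c:[n]\to[d]}\lambda_{c(1)}\cdots\lambda_{c(n)}\sum_{\alpha:\,c\circ\alpha=c}\sgn(\alpha).
\]
If $c$ is not injective, the inner sum runs over a group containing a transposition, so it vanishes. The injective $c$ contribute $n!\,a_n^p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $h$ stand for either $\kappa^d$ or $m$, and let $j\le d$. By Lemma \ref{lem:cycle}, $Z_j(h(q))$ is $a_j^q$ times a constant independent of $q$. Multiplying \eqref{eq:conv} by this constant, we get
\begin{equation}\label{eq:product}
Z_j\big(h(p\boxtimes_d q)\big)=Z_j\big(\kappa^d(p)\big)\,Z_j\big(h(q)\big).
\end{equation}
Apply $K_n$ to both sides. Lemma \ref{lem:color} gives $h_n(p\boxtimes_d q)=\big(\kappa^d(p)\star h(q)\big)_n$, and by \eqref{eq:partitions} these are the two formulas.
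\end{proof}

\begin{remark}[Moments of all orders]
The moment formula also holds for $n>d$, whatever values are assigned to the undefined cumulants $\kappa_j^d(p)$ with $j>d$. Indeed, for $h=m$ and $j>d$ both sides of \eqref{eq:product} are zero.
\end{remark}

\section{Genus expansion}\label{sec:genus}

\subsection{Relative genus}

Let $(\alpha,\gamma)$ be a transitive pair in $S_n$. Draw the cycles of both permutations without crossings on a closed oriented surface, with an empty disc to the left of each cycle of $\gamma$ and to the right of each cycle of $\alpha$. The least genus $g$ for which this is possible is the \emph{genus of $\alpha$ relative to $\gamma$}. Euler's formula, in the form due to Jacques and Cori \cite[Section 5.1, Theorem 9]{MS17}, states that
\begin{equation}\label{eq:euler}
\#\alpha+\#(\alpha^{-1}\gamma)+\#\gamma=n+2-2g .
\end{equation}

For an integer partition $\zeta\vdash n$ with $|\zeta|$ parts, let $\gamma_\zeta:=(1,\dots,\zeta_1)(\zeta_1+1,\dots,\zeta_1+\zeta_2)\cdots$. Its conjugacy class has $n!/z_\zeta$ elements, where $z_\zeta:=\prod_i\zeta_i\prod_j\ell_j!$ and $\ell_j$ is the number of parts equal to $j$. Let $S_{NC}[\zeta;g]$ consist of the $\alpha$ that form a transitive pair with $\gamma_\zeta$ and have genus $g$ relative to it.

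\subsection{Grouping by type and genus}

\begin{theorem}[Genus expansion, {\cite[Theorem 4.3]{AGVP23}}]\label{thm:genus}
For all sequences $u,v$, all $n\ge1$ and $0\le k\le n-1$,
\[
\frac{(-1)^{n-1}}{(n-1)!}\!\!\sum_{\substack{\sigma,\tau\in P(n),\ \sigma\vee\tau=1_n\\ \#\sigma+\#\tau=n+1-k}}\!\!\mu(0_n,\sigma)\mu(0_n,\tau)u_\sigma v_\tau
=(-1)^k\sum_{g=0}^{\lfloor k/2\rfloor}\!\!\sum_{\substack{\zeta\vdash n\\ |\zeta|=k+1-2g}}\!\!\frac n{z_\zeta}\sum_{\alpha\in S_{NC}[\zeta;g]}\!\!u_\alpha v_{\alpha^{-1}\gamma_\zeta}.
\]
\end{theorem}

\begin{proof}
Sort the pairs in the definition of $u\star v$ by their product $\gamma=\alpha\beta$, noting that $(\alpha,\beta)$ and $(\alpha,\gamma)$ generate the same group. Simultaneous conjugation preserves weights and transitivity, so each of the $n!/z_\zeta$ conjugates of $\gamma_\zeta$ contributes the same amount. By \eqref{eq:euler}, the exponent $n+1-\#\alpha-\#\beta$ equals $\#\gamma-1+2g$. Therefore
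\begin{equation}\label{eq:genus}
(u\star v)_n=\sum_{\zeta\vdash n}\sum_{g\ge0}t^{\,|\zeta|-1+2g}\,\frac n{z_\zeta}\sum_{\alpha\in S_{NC}[\zeta;g]}u_\alpha v_{\alpha^{-1}\gamma_\zeta}.
\end{equation}
For fixed $u$ and $v$, both \eqref{eq:partitions} and \eqref{eq:genus} hold for every $d$. Comparing their coefficients of $d^{-k}$ proves the theorem.
\end{proof}

The first two orders involve familiar objects. For $\zeta=[n]$ and $g=0$, the map $f$ is a bijection from $S_{NC}[\zeta;0]$ to $NC(n)$, and $f(\alpha^{-1}\gamma_\zeta)$ is the Kreweras complement $Kr(f(\alpha))$ \cite[Lectures 18 and 23]{NS06}. For $\gamma_{r,s}=(1,\dots,r)(r+1,\dots,r+s)$ and $g=0$, one obtains the annular non-crossing permutations $S_{NC}(r,s)$ \cite[Section 5.1]{MS17}. Thus
\begin{equation}\label{eq:orders}
(u\star v)_n=\sum_{\pi\in NC(n)}u_\pi v_{Kr(\pi)}-\frac n{2d}\sum_{\substack{r,s\ge1\\ r+s=n}}\ \sum_{\alpha\in S_{NC}(r,s)}\frac{u_\alpha v_{\alpha^{-1}\gamma_{r,s}}}{rs}+O(d^{-2}),
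\end{equation}
uniformly when $n$ is fixed and $u_j,v_j$ are bounded for $j\le n$. The factor $\frac12$ accounts for the two orderings when $r\ne s$, and for $z_{[r,r]}=2r^2$ when $r=s$. Combined with Theorem \ref{thm:main}, this gives \cite[Theorem 1.2]{AGVP23} and, for $q=(x-1)^d$, \cite[Theorem 1.3]{AGVP23}.

\section{Asymptotic and infinitesimal distributions}\label{sec:asymp}

The free cumulants of a measure are defined by $m_n(\mu)=\sum_{\pi\in NC(n)}\kappa_\pi(\mu)$. We use two classical facts. First, if $\mu$ and $\nu$ are compactly supported probability measures on $\mathbb R$ and $[0,\infty)$, then $\mu\boxtimes\nu$ is a compactly supported probability measure on $\mathbb R$ with
\begin{equation}\label{eq:NS}
m_n(\mu\boxtimes\nu)=\sum_{\pi\in NC(n)}\kappa_\pi(\mu)\,m_{Kr(\pi)}(\nu);
\end{equation}
see \cite[Lecture 14]{NS06}. Second, if $p$ has real roots and $q$ has non-negative roots, then $p\boxtimes_d q$ has real roots \cite[Section 16, Exercise 2]{Mar66}.

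We also record the case $q=(x-1)^d$ of Theorem \ref{thm:main}. With $\mathbf 1=(1,1,\dots)$, it reads
\begin{equation}\label{eq:mc}
m_n(p)=\big(\kappa^d(p)\star\mathbf 1\big)_n,\qquad n\le d.
\end{equation}

\subsection{Convergence to free multiplication}

\begin{lemma}[Roots along a segment]\label{lem:segment}
If $P_s=P+sQ$ is monic of degree $d$ and real-rooted for all $s\in[0,1]$, then the distribution functions of the roots of $P_0$ and $P_1$ differ by at most $1/d$.
\end{lemma}

\begin{proof}
We may assume $Q\ne0$. The polynomial $W=P_s'Q-P_sQ'$ does not depend on $s$, and it is non-zero because $\deg Q<d$. Take a real $y$ with $W(y)\neq0$. If $P_s(y)=0$, then $P_s'(y)Q(y)\ne0$. So $y$ is a root of $P_s$ for at most one $s$, and it is then a simple root. Since the roots move continuously, the number of them in $(-\infty,y]$ changes by at most one between $s=0$ and $s=1$. Right continuity covers the finitely many remaining $y$.
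\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weak}]
Suppose first that the roots of all $p_d$ and $q_d$ are uniformly bounded, so that their moments converge. By \eqref{eq:genus},
\[
(u\star\mathbf 1)_n=A_n(t)\,u_n+B_n(t,u_1,\dots,u_{n-1})
\]
for fixed polynomials $A_n,B_n$. At $t=0$ this expression is $\sum_{\pi\in NC(n)}u_\pi$, and in particular $A_n(0)=1$. So \eqref{eq:mc} and induction on $n$ give $\kappa_n^d(p_d)\to\kappa_n(\mu)$. Theorem \ref{thm:main}, \eqref{eq:orders} and \eqref{eq:NS} now give $m_n(p_d\boxtimes_d q_d)\to m_n(\mu\boxtimes\nu)$. The roots are real and the limit has compact support, so weak convergence follows.

In general, choose $M$ such that $(-M,M)$ contains the supports of $\mu$ and $\nu$. Only $o(d)$ roots of $p_d$ and $q_d$ lie outside this interval. Move them to $0$ one at a time, replacing a root $\lambda$ by $(1-s)\lambda$ for $s\in[0,1]$. The resulting polynomials have uniformly bounded roots and the same limits $\mu$ and $\nu$, so the first case applies to them. During each move the convolution is real-rooted and affine in $s$. By Lemma \ref{lem:segment}, all the moves together change its distribution function by at most $o(d)/d$, which does not affect the weak limit.
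\end{proof}

\subsection{The correction of order \texorpdfstring{$1/d$}{1/d}}

Equation \eqref{eq:ode} below is the classical differential equation of Appell polynomials; see for instance \cite{HR02}. We derive it from the cycle sum.

\begin{proof}[Proof of Theorem \ref{thm:inf}]
Write $\kappa_j=\kappa_j(\mu)$ and $C(w)=1+\sum_{j\ge1}\kappa_jw^j$, and let $\partial$ be $1/d$ times differentiation in $x$. By Lemma \ref{lem:cycle},
\[
p_d=\sum_{n=0}^dc_n\,\partial^nx^d,\qquad\text{where } c_0=1\ \text{ and }\ c_n=\frac{Z_n(\kappa)}{t^n\,n!}.
\]
Removing the cycle through $1$ in the definition of $Z_n$ gives $-\frac nd\,c_n=\sum_{j=1}^n\kappa_jc_{n-j}$. Since $x\partial$ multiplies $\partial^nx^d$ by $1-\frac nd$, and $\partial^nx^d=0$ for $n>d$, we obtain
\begin{equation}\label{eq:ode}
x\,\partial p_d=C(\partial)\,p_d .
\end{equation}

By \eqref{eq:mc} and \eqref{eq:orders} the limits $m_n'$ exist, and $G_d:=\partial p_d/p_d=\sum_{n\ge0}m_n(p_d)x^{-n-1}$ satisfies $G_d=G+\frac1dG_{inf}+O(d^{-2})$. Here and below, estimates are meant coefficient by coefficient. The series $H_j:=\partial^jp_d/p_d$ satisfy $H_0=1$ and $H_{j+1}=G_dH_j+\frac1dH_j'$. By induction,
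\[
H_j=G_d^{\,j}+\frac1d\binom j2G_d^{\,j-2}G_d'+O(d^{-2}).
\]
Only powers $x^{-k}$ with $k\ge j$ occur here, so we may sum over $j$. Dividing \eqref{eq:ode} by $p_d$ therefore gives
\[
xG_d=C(G_d)+\frac1{2d}\,C''(G_d)\,G_d'+O(d^{-2}).
\]
The terms of order $1$ give $xG=C(G)$, and differentiating this yields $C'(G)=x+G/G'$. The terms of order $1/d$ give $(x-C'(G))\,G_{inf}=\frac12\big(C'(G)\big)'$. Substituting for $C'(G)$, we find
\[
-\frac G{G'}\,G_{inf}=1-\frac{GG''}{2(G')^2},
\]
which is the stated formula.
\end{proof}

\end{document}
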